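# The Sharp Model Learning Error of Value Function Inconsistency Penalized Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning (RL) plans in a dynamics model fitted to a fixed dataset. VIPO (Chen et al., 2026) fits this model by penalizing the likelihood with the gap between the model's value function and a value target computed from the data. Its guarantee decays as $N^{-1/4}$ and contains an unquantified alignment bias. Classical likelihood theory improves the exponent but leaves the bias in place. In this paper, we determine the worst-case error of VIPO up to absolute constants, jointly in the sample size, confidence level, number of models, number of states, horizon and penalty weight. For general classes and state spaces, we give a value target for which the alignment bias is replaced by an explicit statistical term. We also show that the original target can make VIPO inconsistent on continuous state spaces, and that on some classes VIPO has error at most $1/N$ while the error of maximum likelihood does not decay.

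## 1 Introduction

Offline RL seeks a good policy from previously collected transitions. Model-based methods first estimate the dynamics, usually by maximum likelihood. Likelihood ignores which errors matter for values, and this has motivated objectives that use value information.

VIPO (Chen et al., 2026) adds $\lambda\mathcal L_{\rm vic}(\theta)$ to the negative log-likelihood, where $\mathcal L_{\rm vic}$ is the squared distance between the model's value function and a data-derived target. Its main theorem bounds the average total variation error of the learned model, with probability $1-\delta$, by

$$
\sqrt{\frac{c_1}{\delta}}\Big(\frac{\log\mathcal N_{\mathcal P}}{N}\Big)^{1/4}
+\sqrt{\frac{2\lambda c_1}{\delta}}\Big(\frac{\log\mathcal N_{\mathcal V}}{N}\Big)^{1/4}
+\sqrt{\frac\lambda2\mathcal L_{\rm vic}(\theta^\star)}. \tag{1}
$$

Here $\mathcal N_{\mathcal P}$ and $\mathcal N_{\mathcal V}$ are bracketing numbers and $\theta^\star$ is the true parameter. The last term is called the alignment bias.

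Known likelihood-ratio inequalities already give the better order $\sqrt{\log(\mathcal N_{\mathcal P}/\delta)/N}+\sqrt{\lambda\mathcal L_{\rm vic}(\theta^\star)}$, and we take this as the baseline. It does not say how large the bias is, or whether $\sqrt\lambda$ is the right dependence. It is also smallest at $\lambda=0$, so it cannot show any benefit from the penalty.

In this paper, we settle these three points. Let $H=1/(1-\gamma)$ and $\Lambda=\lambda r_{\max}^2H^3$. With $M$ models and $S$ states, the best possible replacement for (1) is, up to absolute constants,

$$
\min\left\{1,\ \sqrt{\frac{\log(M/\delta)}{N}}+\min\{\Lambda,\sqrt\Lambda\}\sqrt{\min\Big\{\frac{S+\log(1/\delta)}{N},\frac1H\Big\}}\right\}.
$$

This is Theorem 5.1. It has no hidden logarithms, coverage condition or minimum sample size.

Its upper bound is a case of Theorem 4.5, which covers general classes and arbitrary state spaces. There, $S$ is replaced by the complexity of a value class, and $\log M$ by a complexity that decreases with $\lambda$. Theorem 4.4 treats arbitrary targets. Theorem 5.2 shows that the consistency conclusion drawn from (1) fails on continuous state spaces, and Theorem 5.3 shows that the penalty can strictly help.

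## 2 Related Work

**Likelihood-based model learning.** Fast Hellinger rates for approximate likelihood maximizers are classical (Wong and Shen, 1995; van de Geer, 2000; Zhang, 2006) and widely used in RL (Uehara and Sun, 2022; Wang et al., 2024). Lemma A.1 follows this method, with a weighted union bound as in Barron and Cover (1991). Proposition 4.3 is a discounted $L^2$ version of known Hellinger simulation bounds (Foster et al., 2021; Wang et al., 2024). The spikes in Theorem 5.3 follow the idea of classical counterexamples to maximum likelihood (Birgé, 2006).

**Value-aware model learning.** Farahmand et al. (2017), Grimm et al. (2020) and Dann et al. (2026) study model losses built from values or policies. Our subject is the total variation error of the combined loss of Chen et al. (2026). Estimating a density and its functionals well at the same time is the plug-in problem of Bickel and Ritov (2003).

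**Value estimation.** Our auxiliary analysis of the target tests Bellman residuals against other candidate functions, following Zanette and Wainwright (2022) and Liu et al. (2025), with a quadratic offset as in Liang et al. (2015). It combines on-policy monotonicity (Tsitsiklis and Van Roy, 1997; Ollivier, 2018) with the total variance idea of Azar et al. (2013), through a convex potential in the style of the Bellman function method of harmonic analysis. Sharp tabular plug-in bounds are known in the sup norm under a generative model (Pananjady and Wainwright, 2019; Zurek and Chen, 2024). Here states may go unobserved. Xi and Xie (2026) show that the total variance saving can be lost under general offline sampling. We use the fact that the data are on-policy for the behavior policy.

## 3 Preliminaries

### 3.1 Offline Reinforcement Learning

Consider a Markov decision process (MDP) with standard Borel state and action spaces, initial law $\rho_0$, discount $\gamma\in[0,1)$ and kernel $P^\star(r,s'\mid s,a)$. Rewards lie in $[-r_{\max},r_{\max}]$ under every model considered. The behavior policy $\mu$ has value function $V^\mu$ and normalized discounted occupancy measure $d_\mu$.

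The dataset consists of $N$ independent transitions $z_i=(s_i,a_i,r_i,s_i')$ with law $\mathbb P=d_\mu\otimes P^\star$. Its empirical measure is $\mathbb P_N$. Telescoping the definition of $d_\mu$ gives, for bounded $\phi$,

$$
\mathbb P[\phi(s)-\gamma\phi(s')]=H^{-1}\,\mathbb E_{\rho_0}\phi. \tag{2}
$$

We write $\|\cdot\|$ for the $L^2(\rho_0)$ norm. The letters $C,c$ denote positive absolute constants that may change between lines.

### 3.2 The VIPO Objective

Let $\mathcal P=\{P_\theta\}_{\theta\in\Theta}$ have conditional densities $p_\theta$ with respect to a common measure, and let $V_\theta$ be the value function of $\mu$ under $P_\theta$. As in Chen et al. (2026), we assume the following throughout.

**Assumption 3.1 (Realizability).** $P^\star=P_{\theta^\star}$ for some $\theta^\star\in\Theta$.

Given a *target* $V_d$, VIPO returns a minimizer $\theta^{\rm opt}$ of $\mathcal L_{\rm ori}+\lambda\mathcal L_{\rm vic}$, where

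$$
\mathcal L_{\rm ori}(\theta)=-\mathbb P_N\log p_\theta,\qquad
\mathcal L_{\rm vic}(\theta)=\|V_d-V_\theta\|^2. \tag{3}
$$

The bound (1) concerns the *empirical target*, the unique solution of

$$
V_d(s)=\frac1{n_s}\sum_{i:s_i=s}\big(r_i+\gamma V_d(s_i')\big)\ \text{ if }n_s>0,
\qquad V_d(s)=0\ \text{ if }n_s=0, \tag{4}
$$

where $n_s=|\{i:s_i=s\}|$. The *model learning error* is

$$
\mathcal E(\theta)=\mathbb E_{d_\mu}\mathrm{TV}\big(P_\theta(\cdot\mid s,a),P^\star(\cdot\mid s,a)\big).
$$

We also use

$$
\ell_\theta=\frac{p_\theta}{p_{\theta^\star}},\qquad
h_\theta^2=1-\mathbb P\sqrt{\ell_\theta},\qquad
\Delta_\theta=\|V_\theta-V^\mu\|,\qquad
\kappa=r_{\max}H^{3/2},\qquad \Lambda=\lambda\kappa^2 .
$$

With $\mathbb P_\theta=d_\mu\otimes P_\theta$, we have $\mathcal E(\theta)=\mathrm{TV}(\mathbb P,\mathbb P_\theta)\le\sqrt2\,h_\theta$.

### 3.3 General Function Approximation

**Models.** A cell $\Theta_j\subseteq\Theta$ has *width* $\varepsilon_j$ if some measurable $U_j$ satisfies $\ell_\theta\le U_j$ and $\mathbb P(U_j-\ell_\theta)\le\varepsilon_j$ for all $\theta\in\Theta_j$. Put $\Delta_j=\inf_{\theta\in\Theta_j}\Delta_\theta$ and

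$$
\mathfrak C_{\mathcal P}(\lambda)=\inf\ \log\sum_j\exp\big(2N\varepsilon_j-N\lambda\Delta_j^2/4\big). \tag{5}
$$

The infimum is over countable partitions of $\Theta$ and their widths. This quantity discounts models with the wrong value function. It is nonincreasing in $\lambda$, and

$$
0\le\mathfrak C_{\mathcal P}(\lambda)\le\min\{\log|\mathcal P|,\ 2+\log\mathcal N_{\mathcal P}\},
$$

where we take $\mathcal N_{\mathcal P}$ to be the $L^1(\mathbb P)$ bracketing number of $\{\ell_\theta\}$ at scale $1/N$. The proof of (1) brackets log-likelihoods in $L^2(\mathbb P)$ and implicitly needs an envelope condition. When $\ell_\theta\le b$ uniformly, each such bracket gives a cell of width $b/N$, so only the additive $2$ changes, to $2b$.

**Values.** Let $v=V^\mu/(r_{\max}H)$, and let $\mathcal V$ be a class of measurable $[-1,1]$-valued functions of the state that contains $v$. The choice $\mathcal V=\{V_\theta/(r_{\max}H)\}_{\theta\in\Theta}$ is always available.

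A *$(k,J,\varepsilon)$-cover* of $\mathcal V$, with $k\ge1$, consists of:

- linear spaces $F_1,\dots,F_J$ of bounded measurable functions, each of dimension at most $k$;
- functions $g_1,\dots,g_J$ with values in $[0,2]$ and $\mathbb E_{d_\mu}g_j(s)\le\varepsilon$.

Every $w\in\mathcal V$ must satisfy $|w-\tilde w|\le g_j$ for some $j$ and some $\tilde w\in F_j$ with $\|\tilde w\|_\infty\le1$. Let $\mathfrak C_{\mathcal V}$ be the infimum of $k+\log J+N\varepsilon$ over covers.

Thus $\mathfrak C_{\mathcal V}\le S$ on $S$ states, and $\mathfrak C_{\mathcal V}\le k$ for a $k$-dimensional linear class. In general, $\mathfrak C_{\mathcal V}$ is at most $2$ plus the logarithm of the $L^1(d_\mu)$ bracketing number of $\mathcal V$ at scale $1/N$.

For $\delta\in(0,1)$, set

$$
\alpha_{\mathcal P}(\lambda)=\sqrt{\frac{\mathfrak C_{\mathcal P}(\lambda)+\log(4/\delta)}N},\qquad
\alpha_{\mathcal V}=\sqrt{\frac{\mathfrak C_{\mathcal V}+\log(4/\delta)}N}.
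$$

## 4 Our Method

### 4.1 Value Function Learning

The empirical target vanishes at unobserved states. We place it in a family of targets that can generalize across states. For $[-1,1]$-valued functions $w,u$, define

$$
e_w(z)=w(s)-(1-\gamma)\frac r{r_{\max}}-\gamma w(s'),\qquad
X_{w,u}(z)=\omega(u(s))\,\big(w(s)-u(s)\big)\,e_w(z),
$$

where $\omega(y)=(9+y^2)/10$. With $\psi(x)=x-x^2/240$, let

$$
\mathcal L_{\rm val}(w)=\sup_{u\in\mathcal V}\ \mathbb P_N\,\psi(X_{w,u}). \tag{6}
$$

A target is *admissible for $\mathcal V$* if it equals $r_{\max}Hw$ for some $w\in\mathcal V$ that minimizes (6) to within $1/N$. It uses the same data as the likelihood.

**Proposition 4.1.** *The empirical target is admissible for the class of all measurable $[-1,1]$-valued functions.*

**Proposition 4.2.** *With probability at least $1-\delta$, every admissible target satisfies*
$$\|V_d-V^\mu\|\le C\kappa\min\{\alpha_{\mathcal V},H^{-1/2}\}.$$

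The same test functions also bound how far a model can move the value function.

**Proposition 4.3.** *Every $\theta\in\Theta$ satisfies $\Delta_\theta\le66\,\kappa\,h_\theta$.*

### 4.2 Theoretical Foundation

We begin with a bound for any target, including one produced by a neural network.

**Theorem 4.4 (Arbitrary target).** *With probability at least $1-\delta$, simultaneously for all $\lambda\ge0$, all $V_d\in L^2(\rho_0)$ and all minimizers $\theta^{\rm opt}$,*

$$
\mathcal E(\theta^{\rm opt})\le3\alpha_{\mathcal P}(0)+\min\{1,132\sqrt\Lambda\}\sqrt{\frac\lambda2\mathcal L_{\rm vic}(\theta^\star)}. \tag{7}
$$

Compared with (1), the first term has the fast rate, the second is absent, and the third is never larger. For small weights the bias is linear in $\lambda$. For instance, with a fixed finite class, an arbitrary bounded target and $\lambda=N^{-1/2}$, the baseline gives $O(N^{-1/4})$ and (7) gives $O(N^{-1/2})$.

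The version of (7) with $1$ in place of the minimum uses only $\mathcal L_{\rm vic}\ge0$. It therefore also holds for unbounded rewards, or when $\mathcal L_{\rm vic}$ is a sample average.

Our main upper bound contains no alignment bias.

**Theorem 4.5 (Model learning error).** *Fix $\lambda>0$, and let $V_d$ be admissible for $\mathcal V$. With probability at least $1-\delta$, every minimizer satisfies*

$$
\mathcal E(\theta^{\rm opt})\le
\underbrace{C\alpha_{\mathcal P}(\lambda)}_{\text{Estimation error}}
+\underbrace{C\min\{\Lambda,\sqrt\Lambda\}\,\min\{\alpha_{\mathcal V},H^{-1/2}\}}_{\text{Cost of the penalty}}, \tag{8}
$$

$$
\|V_{\theta^{\rm opt}}-V^\mu\|\le C\kappa\big(\alpha_{\mathcal V}+\alpha_{\mathcal P}(\lambda)/\sqrt\Lambda\big). \tag{9}
$$

As $\lambda$ grows, the first term of (8) decreases and the second increases. The choice $\Lambda=1$ needs no knowledge of the classes. It gives error $C(\alpha_{\mathcal P}(0)+\alpha_{\mathcal V})$ on any state space, with no explicit horizon factor.

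The choice $\Lambda=\alpha_{\mathcal P}(0)^2/\alpha_{\mathcal V}^2$ gives model error $C\alpha_{\mathcal P}(0)$ and value error $C\kappa\alpha_{\mathcal V}$. The learned model then keeps the maximum likelihood guarantee, while its value error depends only on the value class.

## 5 Tightness and Comparison with Maximum Likelihood

This section concerns the original algorithm, with the empirical target (4). We assume $\gamma\ge1/2$.

### 5.1 Worst-Case Error

Fix $N,\gamma,r_{\max},\lambda,\delta,M,S$. Consider all MDPs with at most $S$ states, all behavior policies, and all realizable classes of at most $M$ models. Let $R$ be the infimum of the numbers $e$ such that, in every such instance, all minimizers satisfy $\mathcal E(\theta^{\rm opt})\le e$ with probability at least $1-\delta$. The value $S=\infty$ allows any state space.

**Theorem 5.1 (Sharp error).** *For all $N\ge1$, $M\ge2$, $3\le S\le\infty$, $\lambda>0$ and $0<\delta\le1/10$, we have $cR_0\le R\le CR_0$, where*

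$$
R_0=\min\left\{1,\ \sqrt{\frac{\log(M/\delta)}{N}}+\min\{\Lambda,\sqrt\Lambda\}\sqrt{\min\Big\{\frac{S+\log(1/\delta)}{N},\frac1H\Big\}}\right\}. \tag{10}
$$

Both terms of (8), and every branch of its two minima, are therefore attained. The change from linear to square-root dependence occurs at $\lambda\asymp(1-\gamma)^3/r_{\max}^2$.

### 5.2 Revisiting Consistency

Chen et al. (2026) infer consistency from (1) on the grounds that $V_d\to V^\mu$. On a countable state space, truncating to finitely many states gives $\mathfrak C_{\mathcal V}=o(N)$. Theorem 4.5 then confirms their conclusion whenever $\mathfrak C_{\mathcal P}(0)=o(N)$. On continuous spaces the conclusion can fail.

**Theorem 5.2 (Inconsistency).** *For every $\lambda>0$, there are an MDP and a realizable class of two models, neither depending on $N$, such that*
$$\mathcal E(\theta^{\rm opt})\ge c\min\big\{1,\ \min\{\Lambda,\sqrt\Lambda\}/\sqrt H\big\}$$
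*with probability tending to one. Moreover, the number $1$ in the minimum in (7) cannot be replaced by a smaller constant.*

A target admissible for the class of the two model value functions restores the rate $N^{-1/2}$, by Theorem 4.5.

### 5.3 When the Penalty Helps

**Theorem 5.3 (Separation).** *There are absolute constants $C_1,c>0$ with the following property. Whenever $C_1+\log N\le k\le N/H$, there is a class $\mathcal P$ on three states, with $\log|\mathcal P|\le3k$, such that:*

1. *For some $P^\star\in\mathcal P$, maximum likelihood has $\mathcal E\ge\frac14\sqrt{k/N}$ with probability at least $1-e^{-ck}$.*
2. *For every $P^\star\in\mathcal P$ and every $\Lambda\ge C_1$, VIPO has $\mathcal E\le1/N$ and $V_{\theta^{\rm opt}}=V^\mu$ with probability at least $1-e^{-ck}$.*

The class depends on $N$. At $k=N/H$, the two bounds on the model error are $1/(4\sqrt H)$ and $1/N$.

## 6 Conclusion

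We have determined the worst-case model learning error of VIPO and extended the upper bound to general function classes. The relevant penalty weight is $\lambda r_{\max}^2H^3$. With a target that generalizes across states, the penalty has an explicit statistical cost that vanishes as data accumulate. It can also exclude models that likelihood alone would wrongly select.

## References

- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory* 37.
- Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31.
- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
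- Chen, X., Yan, K., Wang, G., and Zhao, L. (2026). VIPO: Value function inconsistency penalized offline reinforcement learning. *ICML*. arXiv:2504.11944.
- Dann, C., Mansour, Y., and Mohri, M. (2026). Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032.
- Farahmand, A.-m., Barreto, A., and Nikovski, D. (2017). Value-aware loss function for model-based reinforcement learning. *AISTATS*.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Grimm, C., Barreto, A., Singh, S., and Silver, D. (2020). The value equivalence principle for model-based reinforcement learning. *NeurIPS*.
- Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Liu, P., Zhao, L., Agarwal, S., Liu, J., Huang, A., Amortila, P., and Jiang, N. (2025). Model selection for off-policy evaluation: new algorithms and experimental protocol. arXiv:2502.08021.
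- Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
- Pananjady, A. and Wainwright, M. J. (2019). Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. arXiv:1909.08749.
- Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control* 42.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Uehara, M. and Sun, W. (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
- van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.
- van Erven, T. and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory* 60.
- Wang, Z., Zhou, D., Lui, J. C. S., and Sun, W. (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
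- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.
- Xi, S. and Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
- Zanette, A. and Wainwright, M. J. (2022). Bellman residual orthogonalization for offline reinforcement learning. arXiv:2203.12786.
- Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* 34.
- Zurek, M. and Chen, Y. (2024). The plug-in approach for average-reward and discounted MDPs: optimal sample complexity analysis. arXiv:2410.07616.

# Appendix

## A Proof of the Theorems

The proofs below use the propositions, which are proved independently in Appendix B. Write $G_\theta=\mathcal L_{\rm ori}(\theta)-\mathcal L_{\rm ori}(\theta^\star)=-\mathbb P_N\log\ell_\theta$.

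**Lemma A.1.** *Fix $\lambda\ge0$ and let $\eta_\theta^2=\alpha_{\mathcal P}(\lambda)^2+\lambda\Delta_\theta^2/4$. With probability at least $1-\delta$, all $\theta$ satisfy*

$$
h_\theta^2\le G_\theta+2\eta_\theta^2,\qquad
\mathcal E(\theta)\le\sqrt{(G_\theta)_+/2}+\sqrt2\,\eta_\theta. \tag{11}
$$

*Proof.* We may assume $\mathfrak C_{\mathcal P}(\lambda)<\infty$. Consider a cell with envelope $U$ and width $\varepsilon$, and let $\theta$ belong to it.

For $a,d\ge0$, we have $(1-a)^2/4+d^2+2ad\ge(1+a)d\ge d$. Taking $a=\sqrt{\ell_\theta}$ and $d=\sqrt U-a$ gives $\sqrt U\le(1+\sqrt{\ell_\theta})^2/4+U-\ell_\theta$. Since $\mathbb P\ell_\theta\le1$,

$$
\mathbb P\sqrt U\le\exp(\varepsilon-h_\theta^2/2). \tag{12}
$$

Next we use Gilardoni's form of Pinsker's inequality (van Erven and Harremoës, 2014, Theorem 31). For $p,q\in[0,1]$ and $\beta\in(0,1)$, it states that

$$
q^\beta p^{1-\beta}+(1-q)^\beta(1-p)^{1-\beta}\le e^{-2\beta(1-\beta)(p-q)^2}.
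$$

Choose an event $A$ with $\mathbb P(A)-\mathbb P_\theta(A)=\mathcal E(\theta)$. Set $p=\mathbb P(A)$ and $q=\mathbb P[U1_A]/(1+\varepsilon)$. Then $p-q\ge\mathcal E(\theta)-\varepsilon$, so $(p-q)^2\ge\mathcal E(\theta)^2-2\varepsilon$. Also $\mathbb P[U1_{A^c}]\le(1+\varepsilon)(1-q)$. Hölder's inequality on $A$ and on $A^c$ now gives

$$
\mathbb PU^\beta\le(1+\varepsilon)^\beta e^{-2\beta(1-\beta)(p-q)^2}
\le\exp\big(2\varepsilon-2\beta(1-\beta)\mathcal E(\theta)^2\big). \tag{13}
$$

Choose a partition whose sum $Z$ in (5) is at most $2e^{\mathfrak C_{\mathcal P}(\lambda)}$. On cell $j$, (12) and (13) remain true with $h_j=\sup_{\Theta_j}h_\theta$ and $T_j=\sup_{\Theta_j}\mathcal E(\theta)$ on the right. Put

$$
x_j=\log(2Z/\delta)-2N\varepsilon_j+N\lambda\Delta_j^2/4,\qquad \eta_j^2=x_j/N+2\varepsilon_j .
$$

Then $\sum_je^{-x_j}=\delta/2$, and $0<\eta_j\le\eta_\theta$ on $\Theta_j$. Every $\theta\in\Theta_j$ also satisfies $G_\theta\ge-\mathbb P_N\log U_j$.

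By (12) and Markov's inequality for $\prod_iU_j(z_i)^{1/2}$, with probability at least $1-e^{-x_j}$,

$$-\mathbb P_N\log U_j\ge h_j^2-2\eta_j^2.$$

This gives the first claim on cell $j$. The second is trivial if $T_j\le\eta_j/\sqrt2$. Otherwise take $\beta=\eta_j/(\sqrt2T_j)$ in (13). Markov's inequality gives, with probability at least $1-e^{-x_j}$,

$$
-\mathbb P_N\log U_j\ge2(1-\beta)T_j^2-\eta_j^2/\beta=2T_j^2-2\sqrt2\,\eta_jT_j .
$$

Hence $T_j\le\sqrt2\eta_j+\sqrt{(G_\theta)_+/2}$ for all $\theta\in\Theta_j$. A union bound over the cells finishes the proof. ∎

**Proof of Theorem 4.4.** Let $\zeta=\|V_d-V^\mu\|=\sqrt{\mathcal L_{\rm vic}(\theta^\star)}$, and write $G,h,\Delta$ for the values at $\theta^{\rm opt}$. Optimality and $\|V_d-V_{\theta^{\rm opt}}\|\ge|\zeta-\Delta|$ give

$$
G\le\lambda(2\zeta\Delta-\Delta^2)\le\lambda\zeta^2. \tag{14}
$$

Work on the event of Lemma A.1 with its parameter set to zero. This event involves neither the target nor the penalty weight. Put $\alpha=\alpha_{\mathcal P}(0)$. Then (11) and (14) give $\mathcal E(\theta^{\rm opt})\le\sqrt2\alpha+\sqrt{\lambda\zeta^2/2}$.

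For the other branch we may assume $G>0$. Let $a=66\lambda\kappa\zeta$. By (14), Proposition 4.3 and (11),

$$G\le2ah\le2a(\sqrt G+\sqrt2\alpha).$$

Thus $(\sqrt G-a)^2\le(a+\sqrt2\alpha)^2$, so $\sqrt G\le2a+\sqrt2\alpha$. By (11), $\mathcal E(\theta^{\rm opt})\le(1+\sqrt2)\alpha+\sqrt2a$. Finally, $\sqrt2a=132\sqrt\Lambda\sqrt{\lambda\zeta^2/2}$. ∎

**Proof of Theorem 4.5.** Apply Lemma A.1 and Proposition 4.2 at confidence level $\delta/2$, which changes their rates by at most an absolute factor. Let $\alpha\le C\alpha_{\mathcal P}(\lambda)$ be the resulting rate in the lemma. Combining (11) with (14),

$$
h^2+\tfrac\lambda2\Delta^2\le2\alpha^2+2\lambda\zeta\Delta .
$$

This has three consequences:

- Since $2\zeta\Delta-\Delta^2/2\le2\zeta^2$, we have $h\le\sqrt2\alpha+\sqrt{2\Lambda}\,\zeta/\kappa$.
- Since $\Delta\le66\kappa h$, we have $h\le\sqrt2\alpha+132\Lambda\,\zeta/\kappa$.
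- Dropping $h^2$ gives $\Delta\le4\zeta+2\kappa\alpha/\sqrt\Lambda$.

Insert $\zeta/\kappa\le C\min\{\alpha_{\mathcal V},H^{-1/2}\}$ and use $\mathcal E\le\sqrt2h$. ∎

**Environments for Section 5.** Rescaling rewards lets us take $r_{\max}=1$ without changing $\Lambda$. There is one action. The states are a set $\mathcal X$ and two absorbing states $+$ and $-$. The law $\rho_0$ puts mass $m$ uniformly on $\mathcal X$ and mass $1-m$ on $+$.

In the model $P_{b,\nu}$, each state of $\mathcal X$ moves to $\pm$ with probability $(1\pm b)/2$. The reward is $\bar r(s)+\xi Y$, where $\bar r=0$ on $\mathcal X$ and $\bar r(\pm)=\pm1/2$. Here $\xi$ is a fair sign and $Y\sim\nu$, independent of each other and of the transition. The law $\nu$ lives on a finite set, which we identify with a subset of $(0,1/2]$. Three facts follow.

- The occupancy of $\mathcal X$ is $d_\mu(\mathcal X)=m/H$.
- The value is $\pm H/2$ at $\pm$, and $Bb$ on $\mathcal X$, where $B=\gamma H/2\ge H/4$.
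- Since $Y=|r-\bar r(s)|$, the error between $P_{b,\nu}$ and $P_{b',\nu'}$ is at least $\mathrm{TV}(\nu,\nu')$, with equality if $b=b'$.

Let $\nu_\eta$ denote the two-point law with masses $(1\pm\eta)/2$.

**Proof of Theorem 5.1.** The upper bound follows from Theorem 4.5 and Proposition 4.1, using $\mathfrak C_{\mathcal P}(\lambda)\le\log M$, $\mathfrak C_{\mathcal V}\le S$ and $\mathcal E\le1$. For the lower bound, put $t=\log(1/\delta)$.

*Step 1: estimation error.* Take $|\mathcal X|=1$, $m=1$, $b=0$ and $k=\lfloor\log_2M\rfloor$. For $\sigma\in\{\pm1\}^k$, let

$$\nu^\sigma(j,\pm)=\frac{1\pm\eta\sigma_j}{2k}\quad(1\le j\le k),\qquad \eta=\tfrac14\min\{1,\sqrt{k/N}\}.$$

The error between two such models is $\eta/k$ times their Hamming distance. Neighbors have one-sample Kullback–Leibler divergence $\frac\eta k\log\frac{1+\eta}{1-\eta}\le3\eta^2/k$. By Pinsker's inequality, their dataset laws are within $1/3$ in total variation.

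Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if neighboring laws are within $a$ in total variation, then every estimator has expected Hamming error at least $k(1-a)/2$ at some $\sigma$. Here that is $k/3$, so the Hamming error is at least $k/6$ with probability at least $1/5>\delta$. Hence $R\ge\eta/6$.

Now take $k=1$ and $\eta=\frac14\min\{1,\sqrt{t/N}\}$. Any test between two laws with divergence $D$ errs under one of them with probability at least $e^{-D}/4$ (Tsybakov, 2009, Theorem 2.2). Here $e^{-D}/4\ge e^{-3t/16}/4>\delta$, so $R\ge\eta$. Together,

$$
R\ge c\min\{1,\sqrt{\log(M/\delta)/N}\}. \tag{15}
$$

*Step 2: the penalty selects a wrong model.* For $m\in(0,1]$, set

$$
W=\min\{\Lambda,\Lambda^2\}\frac mH,\qquad
\tau=2^{-9}\min\{\Lambda,1\},\qquad
\eta=2^{-9}\min\{1,\sqrt W\}.
$$

The class consists of $P^\star=P_{1/2,\nu_\eta}$ and $P_{\theta_1}=P_{1/2-\tau,\nu_0}$, so $\mathcal E(\theta_1)\ge\eta/2$.

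Let $n$ be the number of $s_i$ in $\mathcal X$. Let $A$ be the event that $n\le2Nm/H$ and that the observed states make up at most $1/16$ of $\mathcal X$ under the uniform law. This event depends only on $s_1,\dots,s_N$.

The target satisfies $|V_d|\le H$ and vanishes at unobserved states. On $A$, its average $\bar V$ over $\mathcal X$ is therefore at most $H/16\le B/4$. The two models have the same value at $+$, so on $A$,

$$
\lambda\big(\mathcal L_{\rm vic}(\theta^\star)-\mathcal L_{\rm vic}(\theta_1)\big)
=\lambda mB\tau\big(B(1-\tau)-2\bar V\big)
\ge\frac{\lambda mH^2\tau}{64}=2^{-15}W. \tag{16}
$$

The $\chi^2$-divergence of the true transition law on $\mathcal X$ from the alternative is $\tau^2/(1-(1/2-\tau)^2)\le4\tau^2/3$. That of $\nu_\eta$ from $\nu_0$ is $\eta^2$. Both $m\tau^2/H$ and $\eta^2$ are at most $2^{-18}W$. Thus, on $A$,

$$
\mathbb E\big[e^{NG_{\theta_1}}\mid s_1,\dots,s_N\big]\le(1+\tfrac43\tau^2)^n(1+\eta^2)^N\le\exp(2^{-16}NW).
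$$

With conditional probability at least $1/2$, we get $G_{\theta_1}\le2^{-16}W+(\log2)/N$. If $NW\ge2^{16}$, this is strictly less than the gain in (16), so $\theta_1$ is the unique minimizer. Consequently,

$$
\Pr(A)>2\delta\quad\Longrightarrow\quad R\ge c\min\{1,\sqrt W\}. \tag{17}
$$

If $NW<2^{16}$, the conclusion of (17) already follows from (15).

*Step 3: choice of $\mathcal X$ and $m$.* We apply (17) in the following cases.

- If $S<\infty$, take $|\mathcal X|=S-2$ and $m=\min\{1,H(S-2)/(32N)\}$. Then $2Nm/H\le|\mathcal X|/16$, and Markov's inequality gives $\Pr(A)\ge1/2$.
- If $S=\infty$, take $\mathcal X=[0,1]$ and $m=1$. The observed states form a null set, so again $\Pr(A)\ge1/2$.
- For any $S$, take $|\mathcal X|=1$ and $m=\min\{1,Ht/(4N)\}$. Since $m/H\le1/2$, we have $\Pr(A)\ge(1-m/H)^N\ge e^{-t/2}=\sqrt\delta>2\delta$.

The largest of the applicable values of $m/H$ is at least $c\min\{(S+t)/N,1/H\}$. Combining (15) and (17) gives $R\ge cR_0$. ∎

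**Proof of Theorem 5.2.** Use Step 2 above with $\mathcal X=[0,1]$ and $m=1$. Here $V_d=0$ holds $\rho_0$-almost everywhere, so (16) holds for every dataset. Since $\mathrm{KL}\le\chi^2$, the law of large numbers gives

$$G_{\theta_1}\to\mathrm{KL}(\mathbb P\|\mathbb P_{\theta_1})\le\frac{4\tau^2}{3H}+\eta^2<2^{-15}W.$$

Thus $\theta_1$ is selected with probability tending to one, which proves the first claim.

For the second claim, keep $\mathcal X$ and $m$, and take $P^\star=P_{\eta^2,\nu_\eta}$ and $P_{\theta_1}=P_{0,\nu_0}$ for small $\eta>0$. Then $\mathcal L_{\rm vic}(\theta_1)=0$, while $\mathcal L_{\rm vic}(\theta^\star)=B^2\eta^4$. Also $D:=\mathrm{KL}(\mathbb P\|\mathbb P_{\theta_1})=\eta^2/2+O(\eta^4)$.

Choose $\lambda$ so that $\lambda\mathcal L_{\rm vic}(\theta^\star)=(1+\eta)D$. As $N\to\infty$, the first term of (7) vanishes and $\theta_1$ is selected with probability tending to one. Its error is at least

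$$\eta/2=(1-O(\eta))\sqrt{\lambda\mathcal L_{\rm vic}(\theta^\star)/2}.$$

Letting $\eta\to0$ proves the claim. ∎

**Proof of Theorem 5.3.** Take $|\mathcal X|=1$, $m=1$, and

$$J=\lceil Ne^k\rceil,\qquad \eta=\tfrac12\sqrt{k/N},\qquad \tau=\tfrac12\sqrt{Hk/N}.$$

Let $\pi_0$ be uniform on $\{1,\dots,J\}$. For $1\le j\le J$, let $\pi_j$ be the mixture of $\pi_0$ and the point mass at $j$, with weights $1-1/N$ and $1/N$. The class consists of

$$P^0=P_{\tau,\,\nu_\eta\otimes\pi_0},\qquad P^j=P_{0,\,\nu_0\otimes\pi_j}\quad(1\le j\le J).$$

Its size satisfies $\log(J+1)\le k+\log N+1\le3k$.

Suppose $P^\star=P^0$, and let $j$ be the second coordinate of the first observed $Y$. In the likelihood ratio of $P^j$ to $P^0$, the second coordinates contribute a factor of at least $(J/N)(1-1/N)^{N-1}\ge e^{k-1}$.

The reciprocal of the remaining factor does not depend on $j$. Its mean is $[(1+\tau^2/H)(1+\eta^2)]^N\le e^{k/2}$, so it is below $e^{k-1}$ with probability at least $1-e^{1-k/2}$. On that event $P^0$ does not maximize the likelihood, and every other model has error at least $\eta/2$. This proves part 1.

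For part 2, the class has two value functions, at distance $B\tau\ge\frac\kappa8\sqrt{k/N}$. Apply (9) with $\mathfrak C_{\mathcal V}\le3$, $\mathfrak C_{\mathcal P}(\lambda)\le3k$ and $\delta=e^{-ck}$:

$$
\Delta_{\theta^{\rm opt}}\le\frac{C\kappa}{\sqrt N}\Big(\sqrt{5+ck}+\sqrt{(3k+2+ck)/\Lambda}\Big).
$$

For $c$ small and $C_1$ large, this is below $\frac\kappa8\sqrt{k/N}$. The selected model therefore has the true value function. Models in the class that share a value function are within error $1/N$ of each other. ∎

## B Proof of Propositions

For a bounded function $f$ of the state, define the linear maps

$$L_1f(z)=f(s)e_v(z),\qquad L_2f(z)=f(s)-\gamma f(s').$$

Both satisfy $\|L_if\|_\infty\le2\|f\|_\infty$. Let $Q(f)=\frac12\mathbb P(L_1f)^2+\mathbb P(L_2f)^2$. The Bellman equation gives $\mathbb E[e_v\mid s]=0$.

**Lemma B.1.** *Let $w$ take values in $[-1,1]$, and put $f=w-v$ and $X=X_{w,v}$. Then $|X|\le4$ and*

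$$
20\,\mathbb PX\ge\frac9H\|f\|^2+Q(f),\qquad \mathbb PX^2\le120\,\mathbb PX. \tag{18}
$$

*Proof.* We have $|f|,|e_w|\le2$, so $|X|\le4$. Since $e_w=e_v+L_2f$,

$$
X=\omega(v(s))\big(L_1f+f(s)L_2f\big). \tag{19}
$$

Let $\Phi(p,y)=p^2(9+y^2)$. For $y,y'\in[-1,1]$, write $a=p'-p$ and $b=y'-y$. Expanding,

$$
\begin{aligned}
\Phi(p',y')-\Phi(p,y)
&=2p(9+y^2)a+2p^2yb+p^2b^2+2pab(y+y')+(9+y'^2)a^2\\
&\ge2p(9+y^2)a+2p^2yb+\tfrac12p^2b^2+a^2,
\end{aligned}
$$

because $4|pab|\le\frac12p^2b^2+8a^2$.

Take $(p,y)=(f(s),v(s))$. Average over $(p',y')=(f(s'),v(s'))$ with weight $\gamma$ and $(p',y')=(0,r/r_{\max})$ with weight $1-\gamma$. The averages of $a$ and $b$ are $-L_2f$ and $-e_v$. With $\phi=\Phi(f,v)$, Jensen's inequality gives

$$
\gamma\phi(s')-\phi(s)\ge-20\,\omega(v(s))f(s)L_2f-2f(s)^2v(s)e_v+\tfrac12(L_1f)^2+(L_2f)^2 .
$$

Now take expectations. By (2), the left side has mean at most $-9\|f\|^2/H$. By (19) and $\mathbb E[e_v\mid s]=0$, the right side has mean $-20\,\mathbb PX+Q(f)$. This proves the first inequality.

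For the second, (19) gives $|X|\le|L_1f|+2|L_2f|$. By Cauchy–Schwarz, $\mathbb PX^2\le6Q(f)\le120\,\mathbb PX$. ∎

**Lemma B.2.** *Let $F$ be a linear space of bounded measurable functions, of dimension at most $k$ with $k\ge1$. Let $L\in\{L_1,L_2\}$. Let $A_f(z)$ be a polynomial of degree at most five in $(f(s),f(s'))$, whose coefficients are fixed functions of $z$ bounded by an absolute constant. For $x>0$, put $\alpha^2=(k+x)/N$. With probability at least $1-e^{-x}$, all $f\in F$ with $\|f\|_\infty\le2$ satisfy*

$$
|(\mathbb P_N-\mathbb P)(A_f\,Lf)|\le C\big(\alpha\|Lf\|_{L^2(\mathbb P)}+\alpha^2\big).
$$

*Proof.* Each of the at most $21$ monomials gives a multilinear form

$$
T(f_0,\dots,f_j)=(\mathbb P_N-\mathbb P)\Big[q\cdot Lf_0\cdot\prod_{i=1}^jf_i(\tilde s_i)\Big],\qquad j\le5,
$$

where $q$ is its coefficient and each $\tilde s_i$ is $s$ or $s'$. Give the first argument the norm $\|Lf_0\|_{L^2(\mathbb P)}+\alpha\|f_0\|_\infty$, and give the others the sup norm.

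By volume comparison, each unit ball contains a $1/2$-net of at most $5^k$ points. The supremum of the absolute value of a linear functional on the ball is at most twice its maximum on the net. Applying this to one argument at a time bounds the norm of $T$ by $2^6$ times the maximum of $|T|$ over at most $5^{6k}$ tuples.

For each tuple, the integrand $g$ has $\mathbb Pg^2\le C$ and $\|g\|_\infty\le C/\alpha$. Bernstein's inequality states that, with probability at least $1-2e^{-y}$,

$$|(\mathbb P_N-\mathbb P)g|\le\sqrt{2y\,\mathbb Pg^2/N}+2y\|g\|_\infty/N.$$

Take $y=x+\log(42\cdot5^{6k})\le14N\alpha^2$. A union bound shows that, with probability at least $1-e^{-x}$, every form has norm at most $C\alpha$. Evaluate the forms at $(f,\dots,f)$ and sum. ∎

**Proof of Proposition 4.1.** The operator in (4) is a $\gamma$-contraction that preserves the sup-norm ball of radius $r_{\max}H$. Hence $w=V_d/(r_{\max}H)$ takes values in $[-1,1]$.

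Equation (4) gives $\sum_{i:s_i=s}e_w(z_i)=0$ for every $s$, so $\mathbb P_NX_{w,u}=0$ for every $u$. As $\psi(x)\le x$, we get $\mathcal L_{\rm val}(w)\le0$. Every candidate has nonnegative loss, as is seen by testing it against itself. Thus $w$ is a minimizer. ∎

**Proof of Proposition 4.2.** Boundedness gives $\|V_d-V^\mu\|\le2r_{\max}H=2\kappa H^{-1/2}$.

For the other bound, take a cover with $k+\log J+N\varepsilon\le2\mathfrak C_{\mathcal V}$, and let $x=\log(4J/\delta)$. For $\tilde w\in F_j$ with $\|\tilde w\|_\infty\le1$, put $f=\tilde w-v$.

By (19), $\psi(X_{\tilde w,v})=A^1_fL_1f+A^2_fL_2f$, with polynomials of degree at most three. Also $X_{v,\tilde w}=-\omega(v(s)+f(s))L_1f$, so $\psi(X_{v,\tilde w})=A^3_fL_1f$, with a polynomial of degree at most five. All coefficients are bounded by absolute constants.

Lemma B.1 bounds the mean of the first function. The facts $\mathbb PX_{v,\tilde w}=0$ and $\omega\ge0.9$ bound the mean of the second:

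$$
\mathbb P\psi(X_{\tilde w,v})\ge\frac9{40H}\|f\|^2+\frac{Q(f)}{40},\qquad
\mathbb P\psi(X_{v,\tilde w})\le-\frac{\mathbb P(L_1f)^2}{300}.
$$

Apply Lemma B.2 to the three products on each space $F_j+\mathbb Rv$. Absorb the terms that are linear in $\|L_if\|_{L^2(\mathbb P)}$ into the quadratic terms above. With probability at least $1-3\delta/4$, all such $\tilde w$ satisfy

$$
\mathbb P_N\psi(X_{\tilde w,v})\ge\frac9{40H}\|\tilde w-v\|^2-C\alpha_{\mathcal V}^2,\qquad
\mathbb P_N\psi(X_{v,\tilde w})\le C\alpha_{\mathcal V}^2. \tag{20}
$$

Now let $w\in\mathcal V$ satisfy $|w-\tilde w|\le g_j$. Replacing $\tilde w$ by $w$ changes each integrand in (20) by at most $C\bar g_j$, where $\bar g_j=g_j(s)+\gamma g_j(s')\in[0,4]$. By (2), $\mathbb P\bar g_j\le2\varepsilon$ and $\mathbb E_{\rho_0}g_j\le H\varepsilon$. The latter shows that the squared norm in (20) changes by at most $4H\varepsilon$.

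By Bernstein's inequality, with probability at least $1-\delta/4$ we have $\mathbb P_N\bar g_j\le C(\varepsilon+x/N)\le C\alpha_{\mathcal V}^2$ for all $j$. So, with probability at least $1-\delta$, (20) holds for every $w\in\mathcal V$ with a larger constant.

If $w$ defines an admissible target, then $v\in\mathcal V$ gives

$$
\frac9{40H}\|w-v\|^2-C\alpha_{\mathcal V}^2\le\mathcal L_{\rm val}(w)\le\mathcal L_{\rm val}(v)+\frac1N\le C\alpha_{\mathcal V}^2 .
$$

Hence $\|V_d-V^\mu\|=r_{\max}H\|w-v\|\le C\kappa\alpha_{\mathcal V}$. ∎

**Proof of Proposition 4.3.** Let $w=V_\theta/(r_{\max}H)$, $X=X_{w,v}$ and $y=X/480$. The Bellman equation under $P_\theta$ gives $\mathbb P_\theta X=0$. Since $|y|\le1/2$,

$$2\sqrt{\ell_\theta}\le\ell_\theta(1+y)+(1+y)^{-1}\le\ell_\theta(1+y)+1-y+2y^2.$$

Take expectations, using $\mathbb P[\ell_\theta(1+y)]\le\mathbb P_\theta(1+y)=1$ and (18):

$$
2(1-h_\theta^2)\le2-\frac{\mathbb PX}{480}+\frac{240\,\mathbb PX}{480^2}=2-\frac{\mathbb PX}{960}.
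$$

Thus $\mathbb PX\le1920h_\theta^2$. By (18), $\|w-v\|^2\le\frac{20}9\cdot1920\,Hh_\theta^2\le66^2Hh_\theta^2$. Multiplying by $r_{\max}^2H^2$ completes the proof. ∎

## C Limitation

Like (1), our results concern global minimizers, a realizable class and independent samples from $d_\mu$. They do not cover the surrogate gradient used in the implementation of VIPO, and we give no efficient algorithm for minimizing (6) over a general class. The lower bounds are worst-case statements and use random rewards, as the setting of (1) allows. Apart from the constant treated in Theorem 5.2, numerical constants have not been optimized.
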